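Claude

*Autonomous unpublished manuscript*

UDC 517.977

# A CRITERION FOR ADAPTIVE CONTROL WITH FINITE ASYMPTOTIC GAIN IN CLASSES OF LINEAR DISCRETE-TIME PLANTS

**Abstract.** Take any class of finite-dimensional, controllable and observable, strictly causal linear plants in discrete time, with bounded input and output disturbances of unknown level. We find, to within an absolute factor, the least asymptotic peak gain that a deterministic controller keeping the whole class bounded can have on each plant. One controller attains these values, up to that factor, on all plants at once. A finite gain on every plant is possible if and only if each plant has a neighbourhood in the class, for the gap between two-sided trajectories, that is stabilized by one linear controller. Transients and computational cost are not estimated.

**1°.** Let a plant $P=(A,B,C)$ be described by the equations

$$x_{t+1}=Ax_t+B(u_t-d^u_t),\qquad y_t=Cx_t+d^y_t\qquad(t=0,1,\dots).\tag{1}$$

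All plants are assumed controllable and observable. The spaces of inputs $u$ and outputs $y$ are fixed nonzero finite-dimensional real normed spaces, while the order $n=\dim x\ge0$ is arbitrary. Put $w=(u,y)$, $d=(d^u,d^y)$ and

$$|w_t|=\max(|u_t|,|y_t|),\qquad \|w\|=\sup_t|w_t|,\qquad \langle w\rangle=\limsup_{t\to\infty}|w_t|.$$

A **controller** $K$ is any sequence of maps $u_t=K_t(y_0,\dots,y_t)$. It is **dissipative** on a class $\mathcal P$ of plants if $w$ is bounded for every $P\in\mathcal P$, every $x_0$ and every bounded $d$. Its **gain** $g(P,K)$ is the least $g$ such that, for every $x_0$, bounded $d$ and $\varepsilon>0$, the goal inequalities

$$|w_t|<g\langle d\rangle+\varepsilon\qquad(t=0,1,\dots)\tag{2}$$

fail only finitely many times. If there is no such $g$, the gain is infinite. The best gain for a known plant is $\gamma(P)=\inf_Kg(P,K)$. It is finite because $P$ has a linear stabilizer. It is at least 1 because a unit vector $d_t^y$ can always be chosen so that $|y_t|\ge1$. We ask what gains are possible when only the class $\mathcal P$ is known.

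Yakubovich ⁽¹⁾ gave finitely convergent algorithms for inequalities $|(x,c_j)+b_j|<\varepsilon$ whose coefficients may depend on the previous estimates, and these became a basic method of adaptive control ⁽²⁾. There the width $\varepsilon$ is prescribed and must exceed the level of the disturbance. In (2) this level is unknown. A wide strip then loses accuracy, while a narrow one lets the estimate drift and produce recurring bursts ⁽³⁾.*

Sokolov ⁽⁴⁾ treated unknown levels for parameters in a known polytope. Plants of exactly known order can be regulated with the help of self-excitation ⁽⁵, ⁶⁾, and linear estimates are known for compact parameter sets ⁽⁷⁾. Dense search stabilizes very large classes ⁽⁸, ⁹⁾. Gain bounds that include the transient were obtained under various restrictions in ⁽⁹⁻¹²⁾, an exact value for a scalar family in ⁽¹³⁾, and counterexamples in ⁽¹⁴⁾. We know of no earlier criterion for (2) in a general class, and of no determination of the best gain plant by plant.

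A **trajectory** of $P$ is a sequence $(u_t,Cx_t)$ with $x_{t+1}=Ax_t+Bu_t$. Let $E(P)$ be the space of bounded trajectories on the whole axis $\mathbb Z$. Define

$$\rho(Q,P)=\sup_{q\in E(Q),\ \|q\|\le1}\operatorname{dist}(q,E(P)),\qquad 
\Gamma(P)=\sup_{Q\in\mathcal P}\Big[\frac1{\gamma(Q)}+\rho(Q,P)\Big]^{-1}.\tag{3}$$

Thus $0\le\rho\le1$, and $\gamma(P)\le\Gamma(P)\le\infty$ for $P\in\mathcal P$. The quantity $\rho$ is a peak-norm analogue of Vinnicombe's distance ⁽¹⁵⁾ without its winding number condition. A stabilizer of $P$ need not stabilize the plants close to $P$ in this sense.

Theorem 1 shows that $\Gamma(P)$ is the best gain of a controller dissipative on $\mathcal P$, up to an absolute factor. Theorem 2 gives the criterion for its finiteness. Theorem 3 shows that exact knowledge of the order permits finite gains on the whole class, whereas an upper bound for the order does not. The same holds for the number of unstable poles when there are no poles on the unit circle.

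These are existence theorems. Our controller uses unbounded memory and the values of $\gamma$ and $\Gamma$ on a countable set of models. It may change its model infinitely often, and the number of failures of (2) is not estimated.

**2°. Lemmas on trajectories.** All time intervals consist of integers. By observability, $n$ consecutive values of a trajectory determine its state linearly. Hence bounded trajectories have bounded states, and the past determines the present state and output. Closed balls of $E(P)$ are compact under pointwise convergence, so distances to $E(P)$ are attained.

**Lemma 1.** *For every $P$ and $\varepsilon>0$ there is $N=N(P,\varepsilon)$ with the following property. Any trajectory $p$ on an interval of $N$ instants with $|p_t|\le1$ is a sum of trajectories $p'+p''$, both bounded by $1+\varepsilon$, where $p'$ starts at the zero state and $p''$ ends at the zero state.*

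**Proof.** Take the interval $[0,N)$ with $N>2n$. The states $x_0,\dots,x_N$ are bounded by a constant independent of $N$. Put $\varphi_t=\min(1,t/(N-n))$. The sequence $\varphi_tx_t$ satisfies the state equation with input $\varphi_tu_t$, up to the terms $(\varphi_{t+1}-\varphi_t)x_{t+1}=O(1/N)$, which vanish for $t\ge N-n$. By controllability each such term can be compensated in $n$ steps by an input of size $O(1/N)$. At most $n$ compensations overlap. This gives a trajectory $p'=\varphi p+O(1/N)$ from the zero state to $x_N$, and $p''=(1-\varphi)p+O(1/N)$. ∎

We **cut off the past** of a longer trajectory by replacing it with $p'$ on such an interval and with zero before it. We **cut off the future** in the same way with $p''$. In particular, the finitely supported elements of the unit ball of $E(P)$ are pointwise dense in that ball.

**Lemma 2.** *a) One has $\rho(R,P)\le\rho(R,Q)+(1+\rho(R,Q))\rho(Q,P)$. Consequently, for $P,Q\in\mathcal P$,*

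$$1/\Gamma(P)\le1/\Gamma(Q)+2\rho(Q,P).\tag{4}$$

*b) One has $\rho(P,Q)\le2\rho(Q,P)$.*

*c) If the matrices of $Q$ tend to those of $P$, then $\rho(P,Q)\to0$.*

**Proof.** Assertion a) follows from (3) by two successive approximations.

For b) we may assume $\rho=\rho(Q,P)<1/2$. Let $E_N(P)$ be the space of $N$-periodic trajectories. Their states are periodic by observability, and the $nN$ periodic state equations are independent by controllability. Hence $\dim E_N(P)=N\dim u=\dim E_N(Q)$. Averaging the shifts of a nearest element and passing to a pointwise limit, we obtain $\operatorname{dist}(q,E_N(P))\le\rho\|q\|$ for $q\in E_N(Q)$.

We use the theorem of Krein, Krasnosel'skii and Milman (⁽¹⁶⁾, Ch. IV, Lemma 2.3): if $U,V$ are finite-dimensional subspaces of a Banach space and $\dim U>\dim V$, then some nonzero $f\in U$ satisfies $\operatorname{dist}(f,V)=\|f\|$. For $p\in E_N(P)\setminus E_N(Q)$ take $U=E_N(Q)+\mathbb Rp$ and $V=E_N(P)$. Writing $f=q+sp$, we have

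$$\|f\|\le\rho\|q\|\le\rho(\|f\|+|s|\,\|p\|).$$

Therefore $s\ne0$ and $\operatorname{dist}(p,E(Q))\le\|f\|/|s|\le2\rho\|p\|$. An arbitrary element of the unit ball of $E(P)$ is a pointwise limit of periodic repetitions of finitely supported elements of that ball. Compactness gives b).

For c), let $Q=(A',B',C')$ and choose $F$ with $A+BF$ stable. Given an element of $E(P)$ of norm 1 with state $x$ and input $u$, take the bounded solution of

$$\xi_{t+1}=(A'+B'F)\xi_t+(A'-A)x_t+(B'-B)u_t.$$

It tends to zero uniformly as $Q\to P$, and $x+\xi$ is a state sequence of $Q$ with input $u+F\xi$. ∎

**Lemma 3.** *For every $Q$ and $\delta>0$ there is a controller $K_{Q,\delta}$ with the following property. Let a sequence $e=(e^u,e^y)$ vanish for $t<0$ and obey this controller for $t\ge0$. If $\|e-q\|\le\delta$ for some trajectory $q$ of $Q$ on $\mathbb Z$, then $\|e\|\le2\gamma(Q)\delta$.*

*Moreover, every trajectory of $Q$ on $t<0$ bounded by $\delta$ extends to an element of $E(Q)$ of norm at most $2\gamma(Q)\delta$.*

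**Proof.** Put $g=1.5\gamma(Q)$, take $K$ with $g(Q,K)<g$, and let $x_0=0$. Consider disturbances bounded by 1. There is an initial segment $d_0,\dots,d_{T-1}$ all of whose continuations give $|w_t|\le g$ for $t\ge T$. Otherwise successive continuation would produce a disturbance with $|w_t|>g$ infinitely often.

Let $w^0$ correspond to the continuation by zeros. Then $w^0_t\to0$. Enlarging $T$, we may assume $|w_t^0|\le0.1$ for $t\ge T$. Written for the deviation $e=w-w^0$ from time $T$ on, $K$ becomes a controller that answers zero outputs with zero inputs. By linearity it ensures $|e_t|\le g+0.1$ when $Q$ starts at the zero state and $\|d\|\le1$.

Rescale this controller for disturbances bounded by $1.1\delta$, and feed it $N=N(Q,0.1)$ zero outputs on $[-N,0)$. Its continuation is $K_{Q,\delta}$. Indeed, cut off the past of $q$ on $[-N,0)$. Then $e$ is a process of $Q$ that starts at the zero state at time $-N$, with disturbance at most $1.1\delta$. Thus $\|e\|\le1.1(g+0.1)\delta\le2\gamma(Q)\delta$.

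For the last assertion, continue the given trajectory under $K_{Q,\delta}$ with no disturbance. ∎

**3°. Arbitrary classes of plants.**

**Theorem 1.** *Let $\mathcal P$ be any nonempty class of controllable and observable plants (1).*

*a) Every controller $K$ dissipative on $\mathcal P$ satisfies $g(P,K)\ge\Gamma(P)/2$ for all $P\in\mathcal P$.*

*b) There is a controller $K_*$, dissipative on $\mathcal P$, such that $g(P,K_*)\le5\cdot10^5\,\Gamma(P)$ for all $P\in\mathcal P$.*

Thus $g(P,K_*)\le10^6g(P,K)$ on every plant of the class, even if the dissipative controller $K$ was designed to favour that plant. The factor does not depend on the class, the orders, the dimensions or the norms. We have not tried to minimize it.

**Proof of a).** Let $Q\in\mathcal P$ and $0<g<\gamma(Q)$. Some process of $Q$ under $K$ has $g\langle d\rangle<\langle w\rangle<\infty$. Cutting off the past of $w-d$, we obtain $q\in E(Q)$ that coincides with $w-d$ for large $t$ and satisfies $\|q\|\le\langle w\rangle+\langle d\rangle+\varepsilon$.

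Let $p\in E(P)$ be nearest to $q$. The same sequence $w$ is a process of $P$ under $K$ with the bounded disturbance $w-p$, and

$$\langle w-p\rangle\le\langle d\rangle+\rho(Q,P)\|q\|\le\big(2/g+\rho(Q,P)\big)\langle w\rangle+\varepsilon.$$

Let $\varepsilon\to0$ and $g\to\gamma(Q)$, and take the supremum over $Q$. ∎

Assertion b) is proved in items 4° and 5°.

**4°. The algorithm.** The controller keeps a stack of hypotheses with decreasing amplitudes. The top one probes the plant at its own amplitude. It hands control to the next one only on terms that allow it to take control back. We borrow the ideas of dense search ⁽⁸⁾, self-excitation ⁽⁵, ⁶⁾, correction upon violation of an inequality ⁽¹, ¹⁷⁾, and restriction of switches by a gap ⁽¹⁸⁾.

For each order choose a countable subset of $\mathcal P$ that is dense with respect to the coordinates $(A,B,C,\gamma,1/\Gamma)$. Enumerate the union $\mathcal P_0$ of these subsets. By Lemma 2, every $P\in\mathcal P$ has **approximations** $P^\circ\in\mathcal P_0$ for which the numbers

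$$\rho(P,P^\circ),\quad\rho(P^\circ,P),\quad|\gamma(P^\circ)-\gamma(P)|,\quad|1/\Gamma(P^\circ)-1/\Gamma(P)|$$

are arbitrarily small.

For each $Q\in\mathcal P_0$ take finitely supported $f_1,f_2,\dots$, pointwise dense in the unit ball of $E(Q)$. By concatenation construct a **test trajectory** $h\in E(Q)$ with $\|h\|\le1$, and positive times $t_i>8t_{i-1}$, with two properties. First, $h$ and its state vanish on each interval $[t_i/4,2t_i]$. Second, for every $k\le i$ the **block** $[t_{i-1},t_i)$ contains a translate of the restriction of $f_k$ to $[-i,i]$.

We say that a sequence $v$ **fits** $(Q,a,b)$ on an interval $I$ if the system

$$\|q\|\le a,\qquad|v_t-q_t|\le b\quad(t\in I)$$

has a solution $q\in E(Q)$. Solutions are selected by any fixed rule.

Put $\kappa=1/2500$. A **hypothesis** is a triple $(Q,\theta,S)$ with $Q\in\mathcal P_0$, $\theta>0$, $S>0$ and

$$\kappa/\Gamma(Q)\le\theta\le\kappa/\gamma(Q).\tag{5}$$

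In particular $\theta\le\kappa$. The stack is empty at time 0 and is governed by four rules.

*Run.* Whenever $(Q,\theta,S)$ comes to the top, at a time $\tau$, it begins a new run. The other rules ensure that

$$w\text{ fits }(Q,S/2,\theta S)\text{ on }[\tau/2,\tau).\tag{6}$$

Take a solution $q$ of (6) and cut off its future on $[\tau,\tau+N)$, where $N=N(Q,1)$. From the first $t_j\ge\tau+N$ onward, continue it by $Sh$. This gives a reference $r\in E(Q)$ with $\|r\|\le S$ and $r_t=q_t$ for $t<\tau$.

At each instant $t$ of the run, after $y_t$ is measured, propose the input $u_t$ for which $w-r$ obeys $K_{Q,6\theta S}$ started at $\tau$. Apply it if, with this input,

$$w-r\text{ fits }(Q,18\kappa S,6\theta S)\text{ on }[\tau/2,t].\tag{7}$$

In that case

$$|w_t-r_t|\le24\kappa S,\qquad|w_t|\le2S.\tag{8}$$

*Rejection.* If (7) fails, remove the hypothesis. The one beneath it, if any, begins a run at the same instant.

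*Descent.* When a run reaches a time $t=t_i$ with $i>j$, it has **completed** the block $[t_{i-1},t_i)$. Before proposing an input, look through the first $t$ members of $\mathcal P_0$. **Select** the first $Q'$, if any, for which $\theta'=\kappa/\Gamma(Q')$ is positive and

$$6\theta'+2\rho(Q',Q)\le40\theta,\qquad w\text{ fits }(Q',\infty,\theta'S/4)\text{ on the block}.\tag{9}$$

If $(Q',\theta',S/40)$ satisfies (6) with $\tau=t$, place it on the stack, which ends the present run. Otherwise the present run continues.

*Restart.* If the stack is empty at time $t$, apply $u_t=0$. At time $t+1$ place $(Q,\theta,S)$ on the stack, where

$$\theta=\kappa/\gamma(Q),\qquad\theta S=t+1+\max_{s\le t}|w_s|.$$

Here $Q$ is the next term of a fixed sequence in which every member of $\mathcal P_0$ occurs infinitely often. Condition (6) holds with $q=0$.

It remains to verify (6) after a rejection. Suppose that $(Q',\theta',S')$, with $S'=S/40$, is rejected at time $t$. Then $w$ fits $(Q',2S',6\theta'S')$ on $[t/2,t)$. This follows from (6) if the rejected run began at $t$, and from (7) at time $t-1$ otherwise. Passing to a nearest element of $E(Q)$, we see that $w$ fits

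$$\big(Q,\ 4S',\ (6\theta'+2\rho(Q',Q))S'\big)$$

on that interval. By (9) this implies (6).

No run makes a descent at its first instant. Hence finitely many changes occur at each instant, and the rules define a controller $K_*$.

**5°. Convergence.** Fix a process of $P\in\mathcal P$ under $K_*$ with bounded $d$, and let $z=w-d$ be the true trajectory. Call an entry of the stack **permanent** if it is never rejected.

**Lemma 4.** *A hypothesis $(Q,\theta,S)$ placed on the stack at a time $\tau_0\ge2N(P,1/5)$ is permanent if*

$$\rho(P,Q)\le\theta,\quad\rho(Q,P)\le\theta,\quad\theta\gamma(P)\le2\kappa,\quad|d_t|\le\theta S\ \ (t\ge\tau_0/2).\tag{10}$$

**Proof.** Consider a run beginning at $\tau\ge\tau_0$, and put $\delta=\theta S$. Let $\bar p\in E(P)$ be nearest to the chosen solution $q$ of (6). Then $\|\bar p-q\|\le\delta/2$, and $|z_s-\bar p_s|\le2.5\delta$ on $[\tau/2,\tau)$. Cut off the past of $z-\bar p$ just before $\tau$, with $\varepsilon=1/5$, and add $\bar p$. We obtain a trajectory $p$ of $P$ on $\mathbb Z$ such that

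$$p_s=z_s\ \ (s\ge\tau),\qquad|p_s-r_s|\le4\delta\ \ (s<\tau),\qquad|w_s-p_s|\le4\delta\ \ (\tau/2\le s<\tau).\tag{11}$$

We prove by induction that, at each instant $t$ of the run, some $q^{(t)}\in E(Q)$ satisfies

$$\|q^{(t)}-r\|\le18\kappa S,\qquad|q^{(t)}_s-p_s|\le4\delta\quad(s<t),\tag{12}$$

and that the proposed input passes (7). For $t=\tau$ we take $q^{(\tau)}=r$.

Assume (12). The element of $E(P)$ nearest to $q^{(t)}$ lies within $2\delta$ of it, and hence within $6\delta$ of $p$ before time $t$. Extend this last difference by Lemma 3, applied to $P$. It follows that the part of $p$ before $t$ extends to an element of $E(P)$ of norm at most

$$S+18\kappa S+2\delta+12\gamma(P)\delta\le2S.$$

Let $\hat q\in E(Q)$ be nearest to that element. Then $\hat q$ is within $2\delta$ of $p$ before $t$. The same is true of their outputs at $t$, since the past determines the present output.

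Define a trajectory $q^{(t+1)}$ of $Q$ as follows. Before $t$ it equals $\hat q$. Its input at $t$ is the proposed $u_t$. Its later inputs are those which the control law of the run would propose if, after the actual outputs up to time $t$, it received the outputs of $q^{(t+1)}$ itself.

Let $e$ equal zero before $\tau$, $w-r$ on $[\tau,t]$, and $q^{(t+1)}-r$ after $t$. This sequence obeys $K_{Q,6\delta}$ from time $\tau$. By (11), its distance from the trajectory $q^{(t+1)}-r$ is at most $6\delta$ before $\tau$, at most $3\delta$ on $[\tau,t]$, and zero afterwards. Lemma 3 and (5) give

$$\|q^{(t+1)}-r\|\le12\gamma(Q)\delta+6\delta\le18\kappa S.$$

By (11) we also have $|w_s-q_s^{(t+1)}|\le6\delta$ on $[\tau/2,t]$. Hence (7) holds and $u_t$ is applied. The inputs of $q^{(t+1)}$ and $p$ at time $t$ then differ by $d_t^u$, so (12) holds for $t+1$. ∎

**Lemma 5.** *Suppose that, on infinitely many blocks completed by one hypothesis $(Q,\theta,S)$, the sequence $w$ fits both $(R,\infty,\beta S)$ and $(R',\infty,\beta'S)$, where $\beta,\beta'\le6\kappa$. Then $\rho(R,R')$ and $\rho(R',R)$ are at most $2(\beta+\beta')$.*

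**Proof.** Let $f\in E(R)$ with $\|f\|\le S$. Dividing a nearest element of $E(Q)$ by $1+\rho(R,Q)$, we find $q\in E(Q)$ with $\|q\|\le S$ and $\|q-f\|\le2\rho(R,Q)S$.

Shift the blocks so that they exhaust $\mathbb Z$ and the shifts of $Sh$ tend to $q$ pointwise. By (8), the two fitting trajectories are uniformly bounded on the blocks. Along a subsequence they converge to $\bar f\in E(R)$ and $\bar f'\in E(R')$, with

$$\|\bar f-\bar f'\|\le(\beta+\beta')S,\qquad\|f-\bar f\|\le(2\rho(R,Q)+30\kappa)S.$$

Approximate $\bar f$ and $f-\bar f$ separately by elements of $E(R')$, and take the supremum over $f$. This gives

$$\rho(R,R')\le\beta+\beta'+(2\rho(R,Q)+30\kappa)\,\rho(R,R').\tag{13}$$

On every completed block $w$ fits $(Q,\infty,6\theta S)$. We may therefore apply (13) first to the pair $Q,R$, obtaining $\rho(Q,R)\le24\kappa$. By Lemma 2, $\rho(R,Q)\le48\kappa$. The coefficient in (13) is thus less than $1/2$. The roles of $R$ and $R'$ are symmetric. ∎

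**Proof of Theorem 1 b).** A sufficiently close approximation $P^\circ$, with $\theta=\kappa/\gamma(P^\circ)$, satisfies the first three conditions (10). If there were infinitely many restarts, it would be placed on the stack at arbitrarily late times with arbitrarily large $\theta S$. By Lemma 4 it would then be permanent, a contradiction. Thus there is a permanent entry, and (8) proves dissipativity.

Now let $\Gamma(P)<\infty$ and $\theta_*=\kappa/\Gamma(P)$. The permanent entries form a chain in which $S$ decreases by the factor 40 at each step. If the chain is infinite, then $\langle w\rangle=0$ by (8). Otherwise let $H=(Q,\theta,S)$ be its last member. Then $\langle w\rangle\le2S$, and it is enough to prove that $\langle d\rangle\ge D$, where $D=\theta_*S/100$.

Suppose that $\langle d\rangle<D$. We shall produce a permanent entry above $H$. Every entry placed on $H$ is eventually rejected, and a run of $H$ can end only by a descent. Hence $H$ completes infinitely many blocks.

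*Some model is selected after every late block.* On late blocks $w$ fits $(P,\infty,D)$. By Lemma 5, both $\rho(P,Q)$ and $\rho(Q,P)$ are at most $12\theta+\theta_*/50$. From (4) and (5),

$$\theta_*\le\theta+2\kappa(12\theta+\theta_*/50).$$

Hence $\theta_*\le1.1\theta$ and $\rho(P,Q)\le13\theta$. Choose an approximation $P^\circ$ so close that $\theta^\circ=\kappa/\Gamma(P^\circ)$ satisfies

$$0<\theta^\circ\le2\theta,\qquad\rho(P^\circ,Q)\le14\theta,\qquad D+3S\rho(P,P^\circ)\le\theta^\circ S/4.$$

By Lemma 1, $z$ coincides for large $t$ with an element of $E(P)$ of norm at most $3S$. So $P^\circ$ satisfies (9) on all late blocks completed by $H$. After each of them a model is selected whose number does not exceed that of $P^\circ$. Consequently, from some time on, $H$ selects only from a finite set of models, each of which it selects infinitely often.

*A late descent would be permanent.* Let $Q'$ be one of these models. By Lemma 5, both gaps between $P$ and $Q'$ are at most $\theta'/2+\theta_*/50$. Using (4) in both directions, we get

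$$|\theta'-\theta_*|\le2\kappa(\theta'/2+\theta_*/50),\qquad\text{whence}\qquad0.9\theta_*\le\theta'\le1.1\theta_*.$$

It follows that both gaps are at most $\theta'$, that $\theta'\gamma(P)\le1.1\kappa$, and that $D\le\theta'S/90$. Thus $(Q',\theta',S/40)$ satisfies (10) at late times. By Lemma 4 and the choice of $H$, no late descent from $H$ occurs. Therefore the last run of $H$ is infinite.

*A late descent must occur.* In this infinite run $r=0$ on $[t_i/4,2t_i]$ for large $i$, so (8) gives $|z_t|\le25\kappa S$ there. Cut off the past of $z$ inside $[t_i/4,t_i/2)$ and its future inside $[t_i,2t_i]$, with $\varepsilon=0.1$. We obtain an element of $E(P)$ of norm at most $27.5\kappa S=0.011S$ that equals $z$ on $[t_i/2,t_i)$.

The nearest element of $E(Q')$ has norm at most $0.011(1+\theta')S\le S/80$. On $[t_i/2,t_i)$ it differs from $w$ by at most

$$D+0.011\,\theta'S\le\theta'S/40.$$

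This is (6) for $(Q',\theta',S/40)$ at time $t_i$. Although we used later data to exhibit a solution, condition (6) involves only the data before $t_i$. The descent is therefore made, a contradiction.

Hence $\langle w\rangle\le2S\le200\langle d\rangle/\theta_*=5\cdot10^5\,\Gamma(P)\langle d\rangle$. ∎

**6°. The criterion.** By a linear controller we mean a finite-dimensional time-invariant one, in a minimal realization. It stabilizes a plant if all eigenvalues of the closed loop lie in the open unit disc.

**Theorem 2.** *Let a linear controller $L$ stabilize $P\in\mathcal P$. Put $\mu=g(P,L)$ and*

$$\Delta=\inf\{\rho(Q,P):\ Q\in\mathcal P,\ L\text{ does not stabilize }Q\},\qquad\inf\varnothing=\infty.$$

*If $\Delta\ge1/(8\mu)$, then $\Gamma(P)\le8\mu$. Otherwise, with $1/0=\infty$,*

$$\frac1{6\Delta}\le\Gamma(P)\le\frac1\Delta.\tag{14}$$

*Consequently, a controller with finite gain on every plant of $\mathcal P$ exists if and only if, for each $P\in\mathcal P$, some set $\{Q\in\mathcal P:\rho(Q,P)<\varepsilon\}$ with $\varepsilon>0$ is stabilized by one linear controller.*

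**Proof.** The loop $(P,L)$ defines a causal convolution $T:d\mapsto w$ of norm $\mu$ on bounded two-sided sequences. Let $\rho=\rho(Q,P)\le1/(2\mu)$. Consider any solution of the loop $(Q,L)$ that is bounded on $\mathbb Z$, with bounded disturbance $d$. If $p\in E(P)$ is nearest to $w-d\in E(Q)$, then $w=T(w-p)$. Hence $\|w-Td\|\le\mu\rho\|w-d\|$, and so

$$\|w\|\le3\mu\|d\|,\qquad\|w-Td\|\le4\mu^2\rho\|d\|.\tag{15}$$

If $L$ stabilizes $Q$, this gives $\gamma(Q)\le3\mu$. Every other $Q\in\mathcal P$ has $\rho(Q,P)>1/(2\mu)$ or $\rho(Q,P)\ge\Delta$. Therefore $\Gamma(P)\le\max(3\mu,1/\Delta)$, which proves both upper bounds.

Suppose now that $\rho\le1/(8\mu)$ and that $L$ does not stabilize $Q$. The undisturbed loop $(Q,L)$ has a nonzero solution bounded for $t<0$. Its input and output form a trajectory $q$, which is nonzero by observability. Let $M>0$ be the least norm of an element of $E(Q)$ coinciding with $q$ for $t<0$, and let $p\in E(P)$ be nearest to such an element.

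Put $d_t=q_t-p_t$ for $t<0$ and $d_t=0$ afterwards. Then $\|d\|\le\rho M$. A stable loop has only one solution bounded in the past, so $Td=q$ for $t<0$. Thus $p'=Td-d\in E(P)$ coincides with $p$ for $t<0$, and $\|p'\|\le(\mu+1)\rho M\le M/4$.

By Lemma 2 some $q'\in E(Q)$ lies within $\rho M/2$ of $p'$. Then $\|q'\|\le5M/16$, and $|q_t-q_t'|\le1.5\rho M$ for $t<0$. Extending $q-q'$ by Lemma 3, we obtain

$$M\le5M/16+3\gamma(Q)\rho M.$$

Hence $1/\gamma(Q)\le5\rho$, and $\Gamma(P)\ge1/(6\rho)$ if $Q\in\mathcal P$. This proves (14).

Finite gains imply dissipativity, so the last assertion follows from Theorem 1. ∎

**Remark.** Let $\mathcal P$ consist of all scalar first-order plants, written as $y_{t+1}=a'y_t+b'u_t$ with $b'\ne0$. Let $P$ be the plant $y_{t+1}=bu_t$ with $0<|b|<1/16$. The controller $L=0$ has gain at most 2 on $P$, and yet

$$1/(6|b|)\le\Gamma(P)\le2/|b|.$$

By (14) it suffices to check that $|b|/2\le\Delta\le|b|$. The upper bound is obtained with $a'=2$, $b'\to0$. If $|a'|\ge1$, take the bounded trajectory with a unit input pulse at $t=0$ and with $y_t=0$ for $t>0$. Its norm is $\max(1,|y_0|)$, and on it $y_{t+1}-bu_t$ takes the values $y_0$ and $-b$. Thus $2\rho\max(1,|y_0|)\ge\max(|b|,|y_0|)$, which gives the lower bound.

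**7°. The order and the number of unstable poles.** Poles are counted as eigenvalues of $A$, with multiplicity.

**Theorem 3.** *a) In the class of all plants of order at most $n$, one has $\Gamma(P)<\infty$ if and only if $P$ has order exactly $n$.*

*b) Consider the class of all plants, of any order, with no poles on the unit circle and at most $k$ poles outside it. Here $\Gamma(P)<\infty$ if and only if $P$ has exactly $k$ poles outside the circle.*

*c) Controllers dissipative on all plants exist, and each of them has infinite gain on every plant.*

**Proof.** Take $a>2$ that is not a pole of $P$, a linear functional $b$ of norm 1 on the inputs, and a unit output vector $c$. Form $Q_\varepsilon$ by adjoining to $P$ the equation $\xi_{t+1}=a\xi_t+\varepsilon b(u_t)$ and adding $c\xi_t$ to the output. This plant is controllable and observable. On its bounded trajectories $\|\xi\|\le\varepsilon\|u\|$, so $\rho(Q_\varepsilon,P)\le\varepsilon$.

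Apply Lemma 3 to the past $u_t=0$, $x_t=0$, $\xi_t=a^t$ $(t<0)$. Its extension has $\xi_0=1$, whence $1\le2\varepsilon\gamma(Q_\varepsilon)$. If the class contains all $Q_\varepsilon$, then $\Gamma(P)\ge1/(3\varepsilon)$ for every $\varepsilon>0$. This proves necessity in a) and b). Together with Theorem 1 it proves c).

For sufficiency, by Theorem 2, we must find a linear controller that stabilizes all $Q$ of the class with small $\rho=\rho(Q,P)$.

In case a), let $L$ be a stabilizer of $P$, of order $\nu$. By (15) with $d=0$, the loop $(Q,L)$ has no eigenvalues on the unit circle. Its bounded solutions are therefore given by a two-sided convolution $T_Q$, and $\|T_Q-T\|\le4\mu^2\rho$.

The loop $(P,L)$ is observable from $w$. It is also controllable from $d$, since $d$ can assign the inputs of the plant and of the controller independently. Hence the Hankel matrix formed from the kernel of $T$ at positive times has rank $n+\nu$. A nonzero minor of that size persists for $T_Q$ when $\rho$ is small. The rank for $T_Q$ is at most the number of eigenvalues of the loop $(Q,L)$ inside the disc. There are at most $n+\nu$ eigenvalues in all, so $L$ stabilizes $Q$.

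In case b), perturb a stabilizer $L$ of $P$ slightly so that it has no poles on the circle. The spaces $E(P)$ and $E(Q)$ are the graphs of bounded two-sided convolutions $\mathbf P$ and $\mathbf Q$. By (3),

$$\|\mathbf Q-\mathbf P\|\le\rho\,(1+\|\mathbf P\|)\max(1,\|\mathbf Q\|).$$

So the transfer function $Q(\lambda)$ tends to $P(\lambda)$ uniformly on $|\lambda|=1$ as $\rho\to0$. For small $\rho$, the function $\det(I-Q(\lambda)L(\lambda))$ does not vanish on the circle and has the same winding number as for $P$.

This determinant is the characteristic polynomial of the loop divided by those of $Q$ and $L$. By the argument principle, the loop $(Q,L)$ has no eigenvalues on the circle and $k_Q-k$ outside it, where $k_Q$ is the number of poles of $Q$ outside the circle. Since $k_Q\le k$, the loop is stable. ∎

Passing to a subclass can only decrease $\Gamma$. Hence one controller has finite gain on all plants of a given exact order. Likewise, one controller has finite gain on all plants with exactly $k$ poles outside the circle and none on it. In the second case no bound is needed on the order, the coefficients or the disturbance.

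---

\* No rule that fixes an estimate $x_j\in\mathbb R$ before $(c_j,b_j)$ is shown can ensure $\limsup|x_jc_j+b_j|\le g(x_*)\limsup|x_*c_j+b_j|$, with finite $g(x_*)$, for all $x_*$ and all bounded data. Show the pair $(\delta,-1)$ until $x_j\ge1/(2\delta)$. This must happen, since otherwise $x_*=1/\delta$ would solve all the remaining equations exactly. Then show $(1,0)$ once, and repeat. The residuals of $x_*=0$ never exceed 1, so $g(0)\ge1/(2\delta)$ for every $\delta>0$.

## CITED LITERATURE

1. V. A. Yakubovich, *Recurrent finitely convergent algorithms for solving systems of inequalities*, DAN, **166**, No. 6 (1966).
2. V. N. Fomin, A. L. Fradkov, V. A. Yakubovich, *Adaptive Control of Dynamic Objects*, Moscow, 1981.
3. B. D. O. Anderson, *Automatica*, **21**, No. 3 (1985).
4. V. F. Sokolov, *Autom. Remote Control*, **79**, No. 6, 1086 (2018).
5. G. Kreisselmeier, M. C. Smith, *IEEE Trans. Autom. Control*, **31**, No. 4 (1986).
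6. F. Giri, M. M'Saad, L. Dugard, J.-M. Dion, *IEEE Trans. Autom. Control*, **37**, No. 3 (1992).
7. D. E. Miller, M. T. Shahab, *Math. Control Signals Systems*, **30** (2018).
8. B. Mårtensson, *Systems Control Lett.*, **6**, No. 2 (1985).
9. S. J. Cusumano, K. Poolla, Proc. American Control Conference, 1988, p. 355.
10. D. Buchstaller, M. French, *IEEE Trans. Autom. Control*, **61**, No. 3 (2016).
11. A. Rantzer, arXiv:2011.10814 (2020); O. Kjellqvist, A. Rantzer, arXiv:2409.04115 (2024).
12. X. Chen, U. Ghai, E. Hazan, A. Megretski, arXiv:2107.07732 (2021).
13. D. Ho, arXiv:2608.13651 (2026).
14. G. Vinnicombe, *Examples and counterexamples in finite $L_2$-gain adaptive control*, 2004.
15. G. Vinnicombe, *IEEE Trans. Autom. Control*, **38**, No. 9 (1993).
16. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
17. M. G. Safonov, T.-C. Tsao, *IEEE Trans. Autom. Control*, **42**, No. 6 (1997).
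18. B. D. O. Anderson, T. Brinsmead, D. Liberzon, A. S. Morse, *Int. J. Adapt. Control Signal Process.*, **15**, 445 (2001).
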